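# A QUASIANALYTIC DICHOTOMY FOR PENALTY METHODS IN BILEVEL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how regular the data of a bilevel program on a compact box must be for some penalty method to converge without a constraint qualification. Among Denjoy–Carleman classes the dividing line is quasianalyticity. For analytic or quasianalytic data, an explicit objective penalty function with two parameters, minimized globally, recovers the optimal value. For every other such class, and hence for $C^\infty$ data, no method with Borel steps and nested limits does so for all problems, even with linear objectives and a convex lower level. The reason is that the optimal value functions $[0,1]\to[0,1]$ of smooth one-parameter families of these programs are exactly the lower semianalytic functions. Finally, every monotone lower semicontinuous semialgebraic penalty built from function values fails on some polynomial problem with $n\ge1$ upper level variables, unless it has at least $2n+2$ parameters.

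**Keywords** Analytic set, bilevel programming, objective penalty function, quasianalytic class.

## 1 Introduction

The problem studied here is the optimistic bilevel program

$$
\begin{aligned}
\text{(BP)}\quad \min_{x\in X_0,\;y}\quad & f_1(x,y)\\
\text{s.t.}\quad & g_i(x,y)\le 0,\quad i=1,\dots,p,\\
& y\in\operatorname*{argmin}_{z\in Y_0}\{f_2(x,z)\mid h_j(x,z)\le 0,\ j=1,\dots,q\},
\end{aligned}
$$

where $X_0\subset\mathbb R^n$ and $Y_0\subset\mathbb R^m$ are compact boxes and the data are continuous on $\Omega=X_0\times Y_0$. We write $S$ for the feasible set, $S^*$ for the set of optimal solutions, and $V=\inf_S f_1$, with $\inf\emptyset=+\infty$. Put

$$Q(t)=\max\{t,0\}^2,\qquad G=\sum_i Q(g_i),\qquad H=\sum_j Q(h_j).$$

Objective penalty functions go back to Morrison [1] and were applied to bilevel programs in [2]. Jiang, Meng, Shen, and Xu [3] replace the two levels, on the whole space, by

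$$F_1=Q(f_1-M)+M^2G,\qquad F_2=Q(f_2-N)+N^2H,$$

and let $M,N\to-\infty$. Their Theorem 2.2 asserts convergence for continuous data with coercive $f_1$, and assumes no constraint qualification. Example 1 below shows that the assertion fails. One may hope to repair it by changing $Q$, adding parameters, or taking several limits in turn. This raises the question: *for which data can any such repair succeed?*

Known convergence results restrict the lower level problem. Both levels were already penalized by Ishizuka and Aiyoshi [4]. Lu and Mei [5] proved convergence of a two-parameter minimax penalty for a convex lower level under Slater's condition and an error bound. Royset [6] dispensed with convexity and recovered optimal solutions under calmness of the lower level value function.

On the negative side, Beck, et al. [7] showed that arbitrarily small violations of the lower level constraints can move the solution arbitrarily far. Bolte, et al. [8] represented every proper lower semicontinuous function with closed domain as the reduced upper level objective of a smooth unconstrained bilevel program. They also remark, referring to [9], that non-Borel sets can arise in bilevel optimization. However, their lower level feasible set is fixed, and when it is compact and the data are continuous, the reduced objective is lower semicontinuous. These results do not exclude a convergent penalty method for all smooth problems (BP).

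We answer the question in three steps.

- Section 2 gives a two-parameter objective penalty function whose global minimization recovers $V$ for polynomial, analytic and quasianalytic data.
- Section 3 contains the main results. It characterizes the optimal value functions of smooth bilevel programs, and deduces that no Borel method works throughout any non-quasianalytic Denjoy–Carleman class.
- Section 4 explains why the function of Section 2 has a variable exponent. In a broad class of semialgebraic penalties, which includes the pair $(F_1,F_2)$, polynomial data already require at least $2n+2$ parameters.

## 2 Objective Penalty Function for (BP) with Tame Data

For $M<0$ and $N\le-1$, define

$$
\begin{aligned}
D(x,y;N)&=\max_{z\in Y_0}\big\{f_2(x,y)-f_2(x,z)-|N|\,H(x,z)^{1/|N|}\big\},\\
E(x,y;N)&=G(x,y)+H(x,y)+Q(D(x,y;N)),\\
F(x,y;M,N)&=Q(f_1(x,y)-M)+M^2E(x,y;N).
\end{aligned}
$$

The form of $F$ is that of [3, Section 3], with the gradient term replaced by a penalized optimality gap as in [5, 6]. Fractional powers are a known way to obtain exact penalties for subanalytic data [10]. Here the exponent is tied to $N$.

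Call the data *tame* if they are definable in one polynomially bounded o-minimal expansion of the real field. Polynomial data and data analytic near $\Omega$ are tame. Sets and functions obtained from tame data by first-order formulas are again definable. We use the following facts from [11, Section 4], where $C$ and $\alpha$ denote positive constants.

- **(T1)** A nonempty definable set $Z$ satisfies $\dim(\operatorname{cl}Z\setminus Z)<\dim Z$.
- **(T2)** A positive nondecreasing definable function $\phi$ on $(0,1]$ satisfies $t\le C\phi(t)^\alpha$.
- **(T3)** If $u,v$ are continuous definable functions on a compact set and $u$ vanishes wherever $v$ does, then $|u|\le C|v|^\alpha$. In particular, such functions are Hölder continuous.

**Lemma 2.1** *If $E(x,y;N)=0$, then $(x,y)\in S$. Conversely, if the data are tame and $(x,y)\in S$, then $E(x,y;N)=0$ for all sufficiently large $|N|$.*

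**Proof** If $E=0$, then $G=H=0$, and $D\le0$ gives $f_2(x,y)\le f_2(x,z)$ whenever $H(x,z)=0$.

Now let $(x,y)\in S$. By (T3) and the boundedness of $f_2$,

$$f_2(x,y)-f_2(x,z)\le C\min\{1,H(x,z)^\alpha\},\qquad z\in Y_0.$$

Hence $D(x,y;N)\le0$ for $|N|\ge\max\{C,1/\alpha\}$. ∎

The threshold for $|N|$ depends on the point, so $N$ cannot be held fixed. The next lemma controls $E$ as $N$ varies. A sequence $t_k\ge0$, indexed by an infinite set of positive integers, is called *negligible* if, for every $j$, we have $t_k\le\exp(-k^j)$ for all large $k$. Sums of negligible sequences are negligible. If $t_k$ is negligible, so are $Ct_k^\alpha$ and $k\,t_k^{1/k}$.

**Lemma 2.2** *Suppose that the data are tame and $K\subset\Omega$ is compact and definable. If $(x^k,y^k)\in K$ for infinitely many $k$, and $E(x^k,y^k;-k)$ is negligible along these $k$, then $K\cap S\neq\emptyset$.*

**Proof** Assume that $K\cap S=\emptyset$, and put

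$$r(x,y)=\operatorname{dist}((x,y),K)+G(x,y)+H(x,y)+\sup\big(\{0\}\cup\{f_2(x,y)-f_2(x,z)\mid z\in Y_0,\ H(x,z)=0\}\big).$$

For fixed $x$, this function is positive and continuous in $y$. So $\delta(x)=\min_{y\in Y_0}r(x,y)$ is a positive definable function on $X_0$.

Let $Z_0=X_0$, and let $Z_{i+1}$ be the set of $x$ such that $(x,0)$ lies in the closure of the graph of $\delta|_{Z_i}$. These sets are compact, definable and decreasing. Since $\delta>0$, the set $Z_{i+1}\times\{0\}$ does not meet that graph. By (T1), $\dim Z_{i+1}<\dim Z_i$ whenever $Z_i\ne\emptyset$. Thus $Z_{n+1}=\emptyset$.

Let $d_i(x)=\min\{1,\operatorname{dist}(x,Z_i)\}$, with $d_i=1$ if $Z_i$ is empty. The function

$$t\mapsto\inf\big(\{1\}\cup\{\delta(x)\mid x\in Z_i,\ d_{i+1}(x)\ge t\}\big)$$

is definable and nondecreasing on $(0,1]$. It is positive by compactness and the definition of $Z_{i+1}$. Hence (T2) gives

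$$d_{i+1}(x)\le C\delta(x)^\alpha,\qquad x\in Z_i. \tag{1}$$

We show by induction that $d_i(x^k)$ is negligible for every $i$. This is clear for $i=0$. If it holds for $i$, choose $\bar x^k\in Z_i$ such that $e_k=\|\bar x^k-x^k\|$ is negligible. By Hölder continuity, the first three terms of $r(\bar x^k,y^k)$ are negligible. If $H(\bar x^k,z)=0$, then $H(x^k,z)\le Ce_k^\alpha$, and so

$$f_2(\bar x^k,y^k)-f_2(\bar x^k,z)\le 2Ce_k^\alpha+E(x^k,y^k;-k)^{1/2}+k(Ce_k^\alpha)^{1/k}.$$

The right side is negligible and independent of $z$. Therefore $\delta(\bar x^k)$ is negligible. By (1), so is $d_{i+1}(x^k)\le e_k+d_{i+1}(\bar x^k)$.

This completes the induction and contradicts $d_{n+1}\equiv1$. ∎

The two lemmas lead to the following variable order objective penalty algorithm (VOPA for short).

**VOPA Algorithm**

**Step 1** Set $M_1=-2$, $N_1=-1$ and $k=1$.

**Step 2** Find a global minimizer $w^k=(x^k,y^k)$ of $F(\cdot\,;M_k,N_k)$ on $\Omega$. Set $\Gamma_k=M_k+F(w^k;M_k,N_k)^{1/2}$.

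**Step 3** Set $M_{k+1}=-M_k^2$ and $N_{k+1}=N_k-1$. Increase $k$ by one and return to Step 2.

**Theorem 2.3** *Suppose that the data are tame. Then $\Gamma_k\to V$. Moreover:*

(i) *If $S\ne\emptyset$, then $f_1(w^k)\to V$ and $\operatorname{dist}(w^k,S)\to0$.*

(ii) *If $S^*\ne\emptyset$, then $\operatorname{dist}(w^k,S^*)\to0$.*

**Proof** Consider only $k$ with $M_k<\min_\Omega f_1$, so that $f_1(w^k)\le\Gamma_k$. If $\Gamma_k\le c$ along a subsequence, then along it

$$M_k^2E(w^k;-k)\le(c-M_k)^2-(f_1(w^k)-M_k)^2\le C|M_k|.$$

Since $|M_k|=2^{2^{k-1}}$, the values $E(w^k;-k)$ are negligible there. If $S=\emptyset$, Lemma 2.2 with $K=\Omega$ excludes such a subsequence, and so $\Gamma_k\to+\infty$.

Now let $w\in S$. By Lemma 2.1,

$$f_1(w^k)\le\Gamma_k\le f_1(w)\quad\text{for all large }k. \tag{2}$$

So $\limsup\Gamma_k\le V$, and $E(w^k;-k)$ is negligible. By Lemma 2.2, a compact definable set disjoint from $S$ contains $w^k$ for only finitely many $k$. Applying this to $\{f_1\le V-\varepsilon\}$ and to $\{\operatorname{dist}(\cdot,S)\ge\varepsilon\}$ proves (i) and $\Gamma_k\to V$.

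For (ii), take $w\in S^*$ in (2) and use the set $\{f_1\le V,\ \operatorname{dist}(\cdot,S^*)\ge\varepsilon\}$. ∎

The theorem is stated with distances because $S$ and $S^*$ need not be closed.

**Example 1** Let $n=m=1$ and

$$f_1=x^2+y^2,\qquad f_2=y^2(1-y),\qquad h_1=y-1.$$

The lower level solutions are $0$ and $1$, so $(0,0)$ is the only optimal solution.

First work on $\mathbb R^2$, as in [3], with $N<0$. We have $F_2\ge N^2$ for $y\le1$ and for $y\ge2$. At $y=1$, the function $F_2$ has value $N^2$ and derivative $2N<0$. Hence all its minimizers lie in $(1,2)$. The algorithm of [3, Section 2] therefore never stops, and none of its limit points is optimal, although the hypotheses of [3, Theorem 2.2(ii)] hold. The proof there treats a feasible point of (BP) as feasible for the penalized bilevel problem, which is false here.

Now take $\Omega=[-1,1]\times[-1,2]$. Then $E(0,0;N)=0$ for $N\le-4$, so VOPA returns $(0,0)$ from the fourth iteration on.

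## 3 Penalty Methods with a Smooth Convex Lower Level Problem

A *weight* is a sequence $W=(W_k)_{k\ge0}$ of positive numbers such that $1=W_0\le W_1$ and $W_k/k!$ is logarithmically convex. Then $W$ is nondecreasing, $W_k/W_{k+1}$ is nonincreasing, and $W_iW_j\le W_{i+j}$.

The Denjoy–Carleman class $C^W$ on a box consists of the functions that extend smoothly to a neighborhood on which, for some constant $A$,

$$|\partial^\kappa f|\le A^{|\kappa|+1}W_{|\kappa|}\quad\text{for all multi-indices }\kappa.$$

The class is *quasianalytic* when $\sum_kW_k/W_{k+1}=\infty$. The weight $k!$ gives the analytic functions. The weights $(k!)^s$ with $s>1$ give the Gevrey classes, which are not quasianalytic.

Rolin, Speissegger, and Wilkie [12] proved that the functions of a quasianalytic class $C^W$ on compact boxes are definable in a polynomially bounded o-minimal structure. So Theorem 2.3 applies to them. We turn to the other classes, starting with a version of Whitney's theorem on zero sets.

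**Lemma 3.1** *Suppose that $C^W$ is not quasianalytic. Every closed set $Z\subset\mathbb R^d$ is the zero set of a smooth function $b\ge0$ with $|\partial^\kappa b|\le W_{|\kappa|}$ on $\mathbb R^d$ for all $\kappa$.*

**Proof** By [13, Theorem 1.3.5], for every summable sequence $a_0\ge a_1\ge\cdots>0$ there is a smooth $u\ge0$ with integral one, support in $[0,\sum a_j]$, and $|u^{(k)}|\le2^k/(a_0\cdots a_k)$.

Take $a_0=\varepsilon$ and $a_j=\min\{\varepsilon,2W_{j-1}/W_j\}$. Then $|u^{(k)}|\le C_\varepsilon W_k$, and $\sum a_j\to0$ as $\varepsilon\to0$.

Given a point outside $Z$, a small multiple of a tensor product of translates of such functions is positive at that point, vanishes on $Z$, and satisfies the required bounds. Countably many of these functions $b_i$ have positivity sets covering the complement of $Z$. Take $b=\sum_{i\ge1}2^{-i}b_i$. ∎

We recall some facts from [14, Section 14]. A subset of a Polish space is an *analytic set* if it is the projection of a Borel set in a product of Polish spaces. Analytic sets are closed under countable unions and intersections. By Suslin's theorem, $[0,1]$ has an analytic subset that is not Borel. Finally, let $\mathbb I=[0,1]\setminus\mathbb Q$, which is homeomorphic to the Baire space. Every analytic subset of $[0,1]^d$ is the projection of a relatively closed subset of $[0,1]^d\times\mathbb I$.

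Following [9], a function $\varphi$ is *lower semianalytic* if every set $\{\varphi<c\}$ is an analytic set. For $t\in[0,1]$, consider

$$
\begin{aligned}
(\mathrm{BP}_t)\quad\min_{x\in[0,1]^2,\;y}\quad&x_2+y_2\\
\text{s.t.}\quad&y\in\operatorname*{argmin}_{z\in[0,1]^2}\{-z_1\mid h(t,x,z)\le0\}.
\end{aligned}
$$

**Theorem 3.2** (i) *If the data of* (BP) *are jointly continuous in $(x,y)$ and a parameter $t\in[0,1]$, then the optimal value is a lower semianalytic function of $t$.*

(ii) *Suppose that $C^W$ is not quasianalytic and $\varphi:[0,1]\to[0,1]$ is lower semianalytic. There is $h\in C^W([0,1]^5)$, convex in its last two variables, such that for every $t$ the problem $(\mathrm{BP}_t)$ has an optimal solution and its optimal value is $\varphi(t)$. The lower level problem is feasible for all $t$ and $x$.*

(iii) *If $\varphi$ in* (ii) *takes only the values $0$ and $1$, the variable $x_2$ can be omitted.*

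**Proof** (i) For each $j$, the set of $(t,x,y)$ for which some $z$ satisfies $H(t,x,z)=0$ and $f_2(t,x,z)\le f_2(t,x,y)-1/j$ is compact. Removing these sets from $\{G=H=0\}$ leaves exactly the feasible triples, which therefore form a Borel set. The set $\{t\mid V(t)<c\}$ is the projection of its intersection with $\{f_1<c\}$.

(ii) The lower level will test whether $x_1$ is irrational, in the manner of Thomae's function. The use of irrational points of a compact set as witnesses is familiar from Hurewicz's theorem [14, Section 27].

The set

$$\{(t,s)\in[0,1]^2\mid\varphi(t)\le s\}=\bigcap_{j\ge1}\bigcup_{r\in\mathbb Q}\{(t,s)\in[0,1]^2\mid\varphi(t)<r\le s+1/j\}$$

is an analytic set. So there is a relatively closed set $Z\subset[0,1]\times\mathbb I\times[0,1]$ such that, for $t,x_2\in[0,1]$,

$$\varphi(t)\le x_2\iff(t,x_1,x_2)\in Z\ \text{ for some }x_1. \tag{3}$$

Let $\bar Z$ be its closure in $\mathbb R^3$. A point of $\bar Z$ with irrational $x_1$ belongs to $Z$.

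Enumerate $[0,1]\cap\mathbb Q$ without repetition as $r_1,r_2,\dots$. By Lemma 3.1, choose functions

- $b$ on $\mathbb R^3$ with zero set $\bar Z$;
- $\beta_k$ on $\mathbb R$ with zero set $\{r_1,\dots,r_{k-1}\}$, for $k\ge1$;
- $\beta$ on $\mathbb R$ with zero set $(-\infty,0]$.

Define $\chi$ by $\chi''=\beta$ and $\chi(0)=\chi'(0)=0$. It is convex, zero on $(-\infty,0]$, and positive elsewhere. Put

$$h(t,x,y)=b(t,x)\,\chi(1-y_2)+\sum_{k\ge1}2^{-k}\beta_k(x_1)\,\chi\Big(y_1-\frac{y_2}{k}\Big). \tag{4}$$

On a bounded interval, $|\chi^{(j)}|\le CW_j$ for all $j$. The two factors of each term in (4) depend on disjoint sets of variables. Since $W_iW_j\le W_{i+j}$, the series can be differentiated term by term and $h\in C^W$. Clearly $h$ is convex in $y$.

All terms of (4) are nonnegative, so $h\le0$ means that each of them vanishes. In particular, $y=(0,1)$ is always feasible. There are three cases.

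1. If $(t,x)\notin\bar Z$, every feasible $y$ has $y_2=1$.
2. If $(t,x)\in\bar Z$ and $x_1=r_j$, then $\beta_k(x_1)>0$ exactly for $k\le j$. The constraint is $y_1\le y_2/j$, and the only lower level solution is $(1/j,1)$.
3. If $(t,x)\in\bar Z$ and $x_1$ is irrational, then $(t,x)\in Z$ and all $\beta_k(x_1)$ are positive. The constraint is $y_1=0$, and every point $(0,y_2)$ is a lower level solution.

In the first two cases, $x_2+y_2\ge1\ge\varphi(t)$. In the third, $x_2+y_2\ge\varphi(t)$ by (3). Also by (3), there is $x_1$ with $(t,x_1,\varphi(t))\in Z$. Then $x=(x_1,\varphi(t))$, $y=(0,0)$ is feasible and has value $\varphi(t)$.

(iii) Choose a relatively closed $Z\subset[0,1]\times\mathbb I$ that projects onto $\{\varphi=0\}$, and use (4) with upper level objective $y_2$. The third case occurs for some $x_1$ exactly when $\varphi(t)=0$. The optimal value is then $0$, and otherwise it is $1$. ∎

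To apply this to algorithms, fix $\Omega=[0,1]^{n+m}$. Identify a smooth problem $P$ with its data in the Polish space $C^\infty(\Omega)^{2+p+q}$. Nested limits are allowed below as in the towers of algorithms of Hansen [15].

**Definition 3.3** A *Borel method* is a family of extended real Borel functions $\Gamma_{k_1,\dots,k_r}$ on this space, for some $r\ge1$. It *solves* $P$ if

$$\lim_{k_1\to\infty}\cdots\lim_{k_r\to\infty}\Gamma_{k_1,\dots,k_r}(P)=V(P).$$

This definition allows derivatives of any order, exact global solution of subproblems, and any number of parameters with adaptive Borel updates. To see this, recall the theorem of Brown and Purves [16]. Suppose that a Borel set in a product of Polish spaces has nonempty compact sections, and that a real Borel function on it is lower semicontinuous on each section. Then a minimizer can be chosen in each section by a Borel map.

Thus the iterates $w^k$ of the penalty schemes in [3, 5], posed on $\Omega$, can be chosen as Borel functions of $P$. The same holds for the pair $(F_1,F_2)$ with any other continuous $Q$. If every limit point of the iterates is optimal, then the Borel method $\Gamma_k=f_1(w^k)$ solves $P$.

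**Theorem 3.4** *Let $W$ be a weight, and let $n\ge1$, $m\ge2$, $p\ge0$ and $q\ge1$. The following statements are equivalent.*

(a) *The class $C^W$ is quasianalytic.*

(b) *The values $\Gamma_k$ of* VOPA *converge to $V$ for every problem with data in $C^W$.*

(c) *Some Borel method solves every problem with data in $C^W$ that has linear $f_1$ and $f_2$, constraints $h_j$ convex in $y$, and an optimal solution.*

*In particular, no Borel method solves all $C^\infty$ problems of the kind described in* (c).

**Proof** Statement (a) implies (b) by [12] and Theorem 2.3. Statement (b) implies (c) because each $\Gamma_k$ is continuous in the data.

Suppose that (a) fails. Let $T\subset[0,1]$ be an analytic set that is not Borel, and let $\varphi$ be $0$ on $T$ and $1$ elsewhere. Theorem 3.2(iii), with unused variables and zero constraints added, gives problems $P_t$ of the kind in (c) with $V(P_t)=\varphi(t)$.

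The map $t\mapsto P_t$ is continuous in the $C^\infty$ topology. So for any Borel method, all the functions $t\mapsto\Gamma_{k_1,\dots,k_r}(P_t)$ are Borel. If the method solved every $P_t$, their iterated limit $\varphi$ would be Borel, which it is not. Hence (c) fails.

The last assertion follows by taking $W_k=(k!)^2$. ∎

So in each class $C^W$, either one limit suffices or no number of limits does. The problems $P_t$ violate Slater's condition, so there is no conflict with [5]. They can be put in the format of [3] by listing the boxes as constraints and adding $\operatorname{dist}(\cdot,\Omega)^2$ to $f_1$.

## 4 Semialgebraic Penalty Functions for (BP) with Polynomial Data

The functions $F_1$ and $F_2$ are semialgebraic in the parameters and the function values, whereas the function $F$ of Section 2 is not. We now show that this difference matters even for polynomial data.

**Definition 4.1** A *semialgebraic penalty rule with $d$ parameters* is a function $\Phi(\theta;a,b,\gamma,\eta;b',\eta')$ with values in $\mathbb R\cup\{+\infty\}$ and semialgebraic epigraph. Here $\theta$ ranges over a semialgebraic set $\Theta\subset\mathbb R^d$, $a,b,b'\in\mathbb R$, and $\gamma,\eta,\eta'\ge0$. For each $\theta$, it is required to be lower semicontinuous, nondecreasing in $a,b,\gamma,\eta$, and nonincreasing in $b',\eta'$. Its penalty function is

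$$\Pi(x,y;\theta)=\sup_{z\in Y_0}\Phi\big(\theta;f_1(x,y),f_2(x,y),G(x,y),H(x,y);f_2(x,z),H(x,z)\big).$$

This function is lower semicontinuous in $(x,y)$, so it has a global minimizer on $\Omega$.

The bilevel problem defined by $(F_1,F_2)$ on $\Omega$ is such a rule with $d=2$. One takes $\Phi=Q(a-M)+M^2\gamma$ if $Q(b-N)+N^2\eta\le Q(b'-N)+N^2\eta'$, and $\Phi=+\infty$ otherwise. The minimax penalty of [5] is the rule $a+\rho(b+\mu\eta-b'-\mu\eta')$ with $\rho,\mu>0$.

**Theorem 4.2** *Let $n\ge1$, and let $\Phi$ be a semialgebraic penalty rule with $d\le2n+1$ parameters. There is a polynomial problem* (BP) *on $[0,4]^n\times[0,1]^2$ with a unique optimal solution $w^*$ such that, for every $\theta\in\Theta$, some global minimizer $w$ of $\Pi(\cdot\,;\theta)$ satisfies $\|w-w^*\|_\infty\ge1/2$.*

The proof counts the infinitesimal scales that $d$ parameters can generate, by the argument behind Abhyankar's inequality. Chains of separated scales are used to approximate non-closed sets by Gabrielov and Vorobjov [17]. We use Łoś's theorem and three facts on real closed fields [18]: Tarski's transfer principle holds, semialgebraic subsets of the line are finite unions of points and intervals, and every semialgebraic function satisfies a nonzero polynomial equation.

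**Proof** *Step 1: Test problems.* Let $k_0\subset\mathbb R$ be a countable field over which $\Phi$ and $\Theta$ are defined. Let $c\in(0,1)$ be transcendental over $k_0$. Write $y=(s,u)$. For each positive integer $\nu$, consider the problem with no constraints $g_i$ and with

$$
\begin{aligned}
f_1&=c+(4-x_1)\Big(x_1-1+\frac1\nu\Big)+\frac1{4n}\sum_{l=2}^n(4-x_l)+5s,\\
f_2&=(x_1-1)^2s(1-s-u),\\
h_l&=x_l(u-x_l^\nu)\quad(1\le l\le n),\qquad h_{n+1}=u-x_1-\frac1\nu,\qquad h_{n+2}=u^\nu+x_1-4.
\end{aligned}
$$

The lower level constraints say that $0\le u\le\bar u(x)$, where $\bar u(x)\ge0$ is positive exactly when $x_1<4$. If $x_1\notin\{1,4\}$, the lower level solution has $s=1$, so $f_1\ge c+1$. If $x_1=1$, then $f_1\ge c+3/\nu$. If $x_1=4$, the lower level solutions are $(0,0)$ and $(1,0)$. Hence $w^*=(4,\dots,4;0,0)$ is the unique optimal solution.

Suppose that the conclusion fails for every $\nu$. Choose $\theta_\nu$ for which all minimizers satisfy $\|w-w^*\|_\infty<1/2$, and let $v_\nu$ be the minimum value. Write

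$$\phi(\theta;a;u,\eta)=\Phi(\theta;a,0,0,0;-u,\eta).$$

At a minimizer $(x,y)$ we have $f_1\ge c$ and $f_2\ge0$. For $u\in[0,1]$, the point $z=(1,u/4)$ satisfies $f_2(x,z)\le-u$ and $H(x,z)\le(u/4)^{2\nu}$. By monotonicity,

$$\phi(\theta_\nu;c;u,(u/4)^{2\nu})\le v_\nu,\qquad 0\le u\le1. \tag{5}$$

The point $(1,4,\dots,4;0,0)$ is not a minimizer. Evaluating $\Pi$ there gives

$$\phi(\theta_\nu;c+3/\nu;0,0)>v_\nu. \tag{6}$$

In particular, $v_\nu$ is finite.

*Step 2: There are at most $d$ scales.* Pass to a nonprincipal ultrapower ${}^*\mathbb R$. Denote the classes of $(\nu)$, $(\theta_\nu)$ and $(v_\nu)$ by $\nu$, $\theta$ and $v$, so that $\nu$ is infinite. Let $L$ be the real closure of $k_0(\theta,v)$ in ${}^*\mathbb R$. Its transcendence degree over $k_0$ is at most $d+1$.

The supremum $a^*$ of $\{a\mid\phi(\theta;a;0,0)\le v\}$ lies in $[c,c+3/\nu]$, by (5) with $u=0$ and by (6). It belongs to $L$. Since $c$ is transcendental over $k_0$, the value at $a^*$ of a nonzero polynomial over $k_0$ is neither infinite nor infinitesimal.

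Call positive infinitesimals $\sigma,\tau\in L$ equivalent if $\sigma^j\le\tau$ and $\tau^j\le\sigma$ for some ordinary positive integer $j$. If $\tau_1,\dots,\tau_e$ are pairwise inequivalent, the quotient of two distinct monomials in them is infinite or infinitesimal. So every nonzero polynomial in the $\tau_i$ with coefficients in $k_0[a^*]$ has one dominant term. Thus $a^*,\tau_1,\dots,\tau_e$ are algebraically independent over $k_0$. The number $e$ of equivalence classes is therefore at most $d$.

Define a *level* $\ell$ on $L\cap[0,1]$. Elements that are not infinitesimal have level $0$. The classes, in decreasing order of size, have levels $1,\dots,e$. Finally, $\ell(0)=\infty$. The function $\ell$ is nonincreasing, and $\ell(\sigma\tau)=\max\{\ell(\sigma),\ell(\tau)\}$.

For $u\in{}^*[0,1]$, put

$$\lambda(u)=\min\{\eta\ge0\mid\phi(\theta;0;u,\eta)\le v\}.$$

By (5), monotonicity and lower semicontinuity, the minimum exists and $\lambda(u)\le(u/4)^{2\nu}$. The function $\lambda$ is nondecreasing and semialgebraic over $L$. As $\nu$ is infinite,

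$$\ell(\lambda(u))>\ell(u),\qquad u\in L\cap(0,1]. \tag{7}$$

*Step 3: For each $i=0,\dots,e$, there is $\xi_i$ of level $i$ with $\ell(\lambda(\xi_i))\ge i+2$.*

For $i=e$, any element of level $e$ will do, since (7) then gives $\lambda(\xi_e)=0$. So let $i<e$.

Choose a nonzero polynomial over $L$ that vanishes on the graph of $\lambda$, and let $J$ be its number of terms. At a point with $u,\lambda(u)>0$, the two terms of largest absolute value agree in size within a factor $J$. So $L\cap(0,1]$ is covered by $\{\lambda=0\}$ and finitely many semialgebraic sets

$$\{u\mid\lambda(u)>0,\ J^{-1}\le\omega u^j\lambda(u)^k\le J\}, \tag{8}$$

where $0<\omega\in L$, $(j,k)\in\mathbb Z^2\setminus\{0\}$, and $k\ge0$.

Level $i$ has no least element and level $i+1$ has no greatest element. Hence one set of this finite cover contains an interval $[u_-,u_+]$ with $\ell(u_-)=i+1$ and $\ell(u_+)=i$. We take $\xi_i=u_+$.

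If that set is $\{\lambda=0\}$, the claim holds. Otherwise it is a set (8). Here $k\ge1$, because $u_-/u_+$ is infinitesimal. Comparing the two endpoints gives

$$J^{-2}u_-^{|j|}\lambda(u_+)^k\le\lambda(u_-)^k.$$

By (7), the right side has level at least $i+2$. The factor $J^{-2}u_-^{|j|}$ has level at most $i+1$. Therefore $\ell(\lambda(u_+))\ge i+2$.

*Step 4: A false minimizer.* Let $r=\lfloor e/2\rfloor$, so that $r\le n$. Put

$$x_l=\max\{\xi_{2l},\lambda(\xi_{2l-2})^{1/5}\}\quad(1\le l\le r),\qquad x_l=0\quad(r<l\le n).$$

By Step 3, $\ell(x_l)=2l$ for $l\le r$. Define

$$\psi(u)=\begin{cases}\xi_0^2/4,&\xi_0\le u\le1,\\ x_l^2u^2/4,&\xi_{2l}\le u<\xi_{2l-2},\quad 1\le l\le r,\\ 0,&0\le u<\xi_{2r}.\end{cases}$$

Since $\nu$ is infinite, $x_1+1/\nu\le\xi_0/2$ and $x_l^\nu\le\xi_{2l}/2$ for $l\le r$. The constraints $h_{n+1}$ and $h_1,\dots,h_r$ then give $H(x,(s,u))\ge\psi(u)$ on ${}^*[0,1]^2$.

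We also have $\lambda(u)\le\psi(u)$ for $u\in L\cap[0,1]$, as the following cases show.

- If $u\ge\xi_0$, then $\lambda(u)$ is zero or infinitesimal, and $\psi(u)$ is neither.
- If $x_l\le u<\xi_{2l-2}$, then $\lambda(u)\le x_l^5\le x_l^4/4\le\psi(u)$.
- If $\xi_{2l}\le u\le x_l$, then $\psi(u)$ has level $2l$, while $\lambda(u)$ has a higher level by (7).
- If $u<\xi_{2r}$, then $\lambda(u)\le\lambda(\xi_{2r})=0$, because $2r+2>e$.

By Tarski's transfer principle, $\lambda\le\psi$ on all of ${}^*[0,1]$.

At $\hat w=(x;0,0)$ we have $f_1<0$ and $f_2=G=H=0$. Every $z=(s,u)$ satisfies $f_2(x,z)\ge-u$ and $H(x,z)\ge\lambda(u)$. So every term of the supremum defining $\Pi(\hat w;\theta)$ is at most $\phi(\theta;0;u,\lambda(u))\le v$.

By Łoś's theorem, for some ordinary $\nu$ the function $\Pi(\cdot\,;\theta_\nu)$ has a global minimizer with $x_1<1$. This contradicts the choice of $\theta_\nu$. ∎

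Theorem 4.2 holds for all parameter values, so tuning the parameters to the problem does not avoid it. In particular, no two-parameter rule of Definition 4.1 works for all polynomial problems, even with one upper level variable.

The VOPA algorithm establishes what is possible and is not offered as a numerical method: its subproblems are global minimax problems, and $|M_k|$ grows doubly exponentially. By Theorem 3.4, a convergence theorem for a Borel penalty method on smooth bilevel programs needs some hypothesis beyond smoothness, compactness, lower level convexity and existence of a solution.

## References

[1] Morrison D D, Optimization by least squares, *SIAM J. Numer. Anal.*, 1968, **5**: 83–88.

[2] Meng Z Q, Dang C Y, Shen R, and Jiang M, An objective penalty function of bilevel programming, *J. Optim. Theory Appl.*, 2012, **153**: 377–387.

[3] Jiang M, Meng Z Q, Shen R, and Xu X S, A quadratic objective penalty function for bilevel programming, *J. Syst. Sci. Complex.*, 2014, **27**: 327–337.

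[4] Ishizuka Y and Aiyoshi E, Double penalty method for bilevel optimization problems, *Ann. Oper. Res.*, 1992, **34**: 73–88.

[5] Lu Z and Mei S, First-order penalty methods for bilevel optimization, *SIAM J. Optim.*, 2024, **34**: 1937–1969.

[6] Royset J O, On stability in optimistic bilevel optimization, arXiv:2408.13323.

[7] Beck Y, Bienstock D, Schmidt M, and Thürauf J, On a computationally ill-behaved bilevel problem with a continuous and nonconvex lower level, *J. Optim. Theory Appl.*, 2023, **198**: 428–447.

[8] Bolte J, Le Q T, Pauwels E, and Vaiter S, Geometric and computational hardness of bilevel programming, arXiv:2407.12372.

[9] Bertsekas D P and Shreve S E, *Stochastic Optimal Control: The Discrete Time Case*, Academic Press, New York, 1978.

[10] Luo Z Q, Pang J S, Ralph D, and Wu S Q, Exact penalization and stationarity conditions of mathematical programs with equilibrium constraints, *Math. Programming*, 1996, **75**: 19–76.

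[11] van den Dries L and Miller C, Geometric categories and o-minimal structures, *Duke Math. J.*, 1996, **84**: 497–540.

[12] Rolin J P, Speissegger P, and Wilkie A J, Quasianalytic Denjoy–Carleman classes and o-minimality, *J. Amer. Math. Soc.*, 2003, **16**: 751–777.

[13] Hörmander L, *The Analysis of Linear Partial Differential Operators I*, Springer, Berlin, 1983.

[14] Kechris A S, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[15] Hansen A C, On the solvability complexity index, the $n$-pseudospectrum and approximations of spectra of operators, *J. Amer. Math. Soc.*, 2011, **24**: 81–124.

[16] Brown L D and Purves R, Measurable selections of extrema, *Ann. Statist.*, 1973, **1**: 902–912.

[17] Gabrielov A and Vorobjov N, Approximation of definable sets by compact families, and upper bounds on homotopy and homology, *J. London Math. Soc.*, 2009, **80**: 35–54.

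[18] Bochnak J, Coste M, and Roy M F, *Real Algebraic Geometry*, Springer, Berlin, 1998.
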